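# A Short Proof of the Tight Approximation Ratio for Geometrically Dominant Thiele Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

A Thiele rule, such as Proportional Approval Voting, elects $k$ candidates so as to maximize the sum of the voters' utilities, which are specified by a sequence of weights. For geometrically dominant weights tending to zero, Dudycz, Manurangsi, Marcinkowski and Sornat (2020) gave a polynomial time approximation algorithm and proved that improving its ratio by any constant is NP-hard. They also ruled out such an improvement in time $f(k)\cdot n^{o(k)}$, assuming Gap-ETH. We give a short proof of the whole theorem, relying only on linear programming and on the known hardness of Label Cover. The main simplification is in the lower bound, where the soundness of Feige's reduction follows by averaging a single inequality. The argument does not need the weights to tend to zero.

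## 1 Introduction

We revisit the approximability of the committee election rules proposed by Thiele [1895]. For the best-known of these rules the optimal ratio is an expectation under the Poisson distribution. Our aim is to prove this as directly as possible.

**Thiele rules.** Fix weights $1=w_1\ge w_2\ge\dots\ge0$. A voter who approves $j$ of the winners has utility $w_1+\dots+w_j$, and the $\mathbf w$-THIELE problem asks for $k$ winners of maximum total utility. The weights are *geometrically dominant* if $w_iw_{i+2}\ge w_{i+1}^2$ for all $i$. Examples are Proportional Approval Voting ($w_i=1/i$), geometric weights, and Max $k$-Coverage ($\mathbf w=(1,0,0,\dots)$).

**Related works.** For Max $k$-Coverage the greedy ratio $1-1/e$ [Nemhauser *et al.*, 1978] is optimal unless P = NP [Feige, 1998]. Under Gap-ETH it remains optimal in time $f(k)\cdot n^{o(k)}$ [Manurangsi, 2020]. Barman et al. [2020] treated the weights $(1,\dots,1,0,\dots)$ by pipage rounding and a comparison with the Poisson distribution. Dudycz et al. [2020] then proved the theorem that concerns us.

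The closest later work is by Barman, Fawzi and Fermé [2021], who extended the algorithm to all non-increasing weights and the lower bound to all such weights tending to zero. They shortened the analysis of the rounding by using the convex order, but their soundness proof keeps the structure of the original one. More recently, Fahrbach et al. [2026] accelerated the algorithm at an $\epsilon$ loss in the ratio, and Peters et al. [2026] combined its ratio for Proportional Approval Voting with proportionality guarantees. Both papers quote the earlier lower bounds.

**Our contribution.** Let
$$\alpha_{\mathbf w}:=\mathbb E\big[w_1+\dots+w_{\mathrm{Poi}(1)}\big].$$
We give a new proof of the following theorem, which Dudycz et al. [2020] state for weights tending to zero.

**Theorem 1.** *Let $\mathbf w$ be a non-constant geometrically dominant sequence, and let $\epsilon>0$ be a constant. For elections with $n$ voters and $m$ candidates, and with the usual exact access to the weights (Section 2):*

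*(a) $\mathbf w$-THIELE has a deterministic polynomial time $\alpha_{\mathbf w}$-approximation algorithm;*

*(b) computing an $(\alpha_{\mathbf w}+\epsilon)$-approximation is NP-hard;*

*(c) assuming Gap-ETH, no $(\alpha_{\mathbf w}+\epsilon)$-approximation runs in time $f(k)\cdot(n+m)^{o(k)}$, for any function $f$.*

The algorithm is that of Dudycz et al., and the reduction is Feige's. Section 3 condenses the known analyses of the algorithm into three short lemmas, all proved here.

The new part is the soundness analysis. Earlier proofs *approximate* the number of approved winners by a Poisson variable. The approximation requires a bound on the number of winners near a right vertex of the Label Cover instance, and the vertices that violate this bound are estimated separately. We instead compare with a Poisson variable of slightly larger mean. This takes one application of Jensen's inequality, has no error term, and holds for any number of winners (Lemma 9). All right vertices then satisfy the same inequality, and soundness is its average. Table 1 shows what is saved.

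| | Dudycz et al. [2020] | Barman et al. [2021] | This paper |
|---|---|---|---|
| Gadget | hypercube | approximate partition system, with an existence proof | hypercube |
| Passage to Poisson | limit lemma with an error term | through the binomial, then a limit | one non-asymptotic inequality |
| Right vertices | three classes, estimated separately | three classes, estimated separately | one inequality, with two cases |
| Constants | $i^*,\vartheta,\gamma,p_0,t,\delta,D$ | $\eta,h,\theta,\xi,\delta$ | $t,K,\delta$ |
| Assumes $w_i\to0$ | yes | yes | no |

Table 1: The soundness proofs compared. All three start from the same hardness of Label Cover.

**Organisation of the paper.** Section 2 fixes notation. Section 3 proves part (a) of Theorem 1, and Section 4 proves parts (b) and (c).

## 2 Preliminaries

An election has a set $V$ of $n$ voters, a set $C$ of $m$ candidates, and an approval set $A_v\subseteq C$ for each voter $v$. Throughout, $\mathbf w$ is non-negative and non-increasing with $w_1=1$, and $w_\infty:=\lim_i w_i$.

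Put $s(j):=w_1+\dots+w_j$, with $s(0)=0$, and extend $s$ linearly between consecutive integers. Then $s$ is concave and non-decreasing on $[0,\infty)$, and $s(\lambda)/\lambda\to w_\infty$ as $\lambda\to\infty$. The score of a committee $W\subseteq C$ is
$$\mathrm{scr}(W):=\sum_{v\in V}s(|A_v\cap W|).$$

As in earlier work, algorithms have exact access to the weights: $w_1,\dots,w_m$ are rationals computable in time polynomial in $m$, or else arithmetic on real numbers has unit cost.

Both halves of the proof use the function
$$F(\lambda):=\mathbb E\big[s(\mathrm{Poi}(\lambda))\big]=e^{-\lambda}\sum_{j\ge0}s(j)\frac{\lambda^j}{j!},$$
which has $F(0)=0$ and $F(1)=\alpha_{\mathbf w}$.

**Observation 2.** *$F$ is concave, and $w_\infty\le F'\le1$.*

*Proof.* Differentiating the series term by term gives $F'(\lambda)=\mathbb E[w_{Z+1}]$ and $F''(\lambda)=\mathbb E[w_{Z+2}-w_{Z+1}]\le0$, where $Z\sim\mathrm{Poi}(\lambda)$. ∎

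## 3 Approximation Algorithm

Write $x(A_v):=\sum_{c\in A_v}x_c$. The algorithm first finds an optimal solution $x^*$ of
$$\text{maximize }\ \sum_{v\in V}s(x(A_v))\qquad\text{subject to }\ \sum_{c\in C}x_c=k,\quad x\in[0,1]^C .$$
The optimum is at least the best score OPT. Since $\mathbf w$ is non-increasing, this is a linear program: replace $s(x(A_v))$ by $\sum_{i\le m}w_iy_{v,i}$, where $y_{v,i}\in[0,1]$ and $\sum_iy_{v,i}=x(A_v)$. (The constraint matrix has entries $0,\pm1$, so the program is also solvable in polynomial time in the real-number model [Vavasis and Ye, 1996].)

Next we apply pipage rounding [Ageev and Sviridenko, 2004; Călinescu *et al.*, 2011], whose proof we recall. Let $W_x$ contain each candidate $c$ independently with probability $x_c$, and put $M(x):=\mathbb E[\mathrm{scr}(W_x)]$.

**Lemma 3.** *From a feasible $x$ one can compute in polynomial time a committee $W$ of size $k$ with $\mathrm{scr}(W)\ge M(x)$.*

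*Proof.* If $x$ is not integral, it has two fractional coordinates $c,c'$. Add $\theta$ to $x_c$ and subtract $\theta$ from $x_{c'}$. Then $M$ is a polynomial in $\theta$ of degree at most two. The coefficient of $\theta^2$ is
$$\sum_{v:\ c,c'\in A_v}\mathbb E\big[w_{J_v+1}-w_{J_v+2}\big]\ge0,\qquad\text{where } J_v:=|(A_v\cap W_x)\setminus\{c,c'\}|.$$
By convexity, $M$ is at least $M(x)$ at one end of the feasible interval of $\theta$. Move to that end, which makes one more coordinate integral, and repeat.

There are at most $m$ moves, and they preserve a common denominator of the coordinates. To evaluate $M$, read off the distribution of $|A_v\cap W_x|$ from the coefficients of $\prod_{c\in A_v}(1-x_c+x_cz)$. ∎

It remains to bound $M(x^*)$ from below, which we do voter by voter in two steps.

### Step 1: From Coins to a Poisson Variable

The following convex-order inequality is classical. It is used, for example, by Makarychev and Sviridenko [2014] and by Barman et al. [2021].

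**Lemma 4.** *If $\xi_1,\dots,\xi_r$ are independent Bernoulli variables with means $x_1,\dots,x_r$, then $\mathbb E[s(\sum_i\xi_i)]\ge F(\sum_ix_i)$.*

*Proof.* Since $1-e^{-x_i}\le x_i$, we can construct independent pairs $(\xi_i,Z_i)$ such that $Z_i\sim\mathrm{Poi}(x_i)$ and $Z_i=0$ whenever $\xi_i=0$. The variables $Z_i$ and $\xi_i$ have the same mean, so $\mathbb E[Z_i\mid\xi_i]=\xi_i$. Jensen's inequality, conditionally on $\xi_1,\dots,\xi_r$, gives $\mathbb E[s(\sum_iZ_i)]\le\mathbb E[s(\sum_i\xi_i)]$. Finally, $\sum_iZ_i\sim\mathrm{Poi}(\sum_ix_i)$. ∎

### Step 2: Reducing to Mean One

This is the only step that uses geometric dominance. We raise the mean in unit steps, as Dudycz et al. [2020] do, and consider only integer means, as Barman et al. [2021] do.

**Lemma 5.** *If $\mathbf w$ is geometrically dominant, then $F(\lambda)\ge\alpha_{\mathbf w}\,s(\lambda)$ for all $\lambda\ge0$.*

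*Proof.* The sequence $\mathbf w$ is convex, because $w_i+w_{i+2}\ge2\sqrt{w_iw_{i+2}}\ge2w_{i+1}$. It also satisfies $w_{j+i}\ge w_{j+1}w_i$ for $j\ge0$ and $i\ge1$. This is trivial if $w_2=0$. Otherwise all weights are positive and the ratios $w_{i+1}/w_i$ are non-decreasing, so $w_{j+i}/w_{j+1}\ge w_i/w_1$.

For an integer $j\ge0$, take independent $Y\sim\mathrm{Poi}(j)$ and $Z\sim\mathrm{Poi}(1)$. Jensen's inequality in $Y$, followed by the product bound, gives
$$F(j+1)-F(j)=\mathbb E\sum_{i=1}^{Z}w_{Y+i}\ \ge\ \mathbb E\sum_{i=1}^{Z}w_{j+i}\ \ge\ \alpha_{\mathbf w}\,w_{j+1}.$$
Summing over $j$ proves the lemma at the integers. Between consecutive integers $F$ is concave and $s$ is linear, so the inequality holds there too. ∎

By Lemmas 3, 4 and 5, the committee $W$ obtained from $x^*$ satisfies
$$\mathrm{scr}(W)\ \ge\ M(x^*)\ \ge\ \sum_{v}F(x^*(A_v))\ \ge\ \alpha_{\mathbf w}\sum_v s(x^*(A_v))\ \ge\ \alpha_{\mathbf w}\cdot\mathrm{OPT}.$$
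This proves Theorem 1(a).

## 4 Hardness of Approximation

We start from the same form of Label Cover as the earlier proofs.

**Definition 6.** An instance of *Label Cover* consists of a bi-regular bipartite graph $(A,B,E)$ of right degree $t$, alphabets $[L]$ and $[R]$, and a map $\pi_{a,b}:[L]\to[R]$ for each edge $(a,b)$. Let $N(b)$ be the set of neighbours of $b\in B$. A labelling $\phi:A\to[L]$ *satisfies* $b$ if the $t$ values $\pi_{a,b}(\phi(a))$, $a\in N(b)$, are all equal. It *weakly satisfies* $b$ if at least two of them are equal. The problem $\delta$-Gap-Label-Cover$(t,R)$ is to distinguish between two cases:

- YES: some labelling satisfies every $b\in B$.
- NO: every labelling weakly satisfies less than a $\delta$ fraction of $B$.

Gap-ETH asserts that, for some $\gamma>0$, no (possibly randomized) algorithm running in time $2^{o(\nu)}$ can tell satisfiable 3-CNF formulas on $\nu$ variables from those in which every assignment violates a $\gamma$ fraction of the clauses.

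**Theorem 7** (Feige [1998]; Manurangsi [2020, Section 9.1 of the arXiv version])**.** *For every $\delta>0$ and integer $t\ge2$ there is a constant $R$ such that $\delta$-Gap-Label-Cover$(t,R)$ is NP-hard. Assuming Gap-ETH, $R$ can be chosen so that the problem has no $f(|A|)\cdot N^{o(|A|)}$-time algorithm for any $f$, where $N$ is the size of the instance.*

The reduction has the following properties. Geometric dominance is not required.

**Theorem 8.** *For every $\mathbf w$ and integer $t\ge2$ there is $\delta>0$ such that, for every constant $R$, an instance of $\delta$-Gap-Label-Cover$(t,R)$ can be turned in polynomial time into an election with $n=|B|t^R$, $m=|A|L$ and $k=|A|$, for which:*

- *(Completeness) In the YES case, some committee of size $k$ has score $n$.*
- *(Soundness) In the NO case, every committee of size $k$ has score at most $\big(\alpha_{\mathbf w}+\frac3{t-1}\big)n$.*

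Choose $t$ with $3/(t-1)<\epsilon$. An $(\alpha_{\mathbf w}+\epsilon)$-approximation algorithm then separates the two cases. The election has polynomial size and $k=|A|$, so Theorems 7 and 8 imply parts (b) and (c) of Theorem 1.

### 4.1 An Auxiliary Lemma

Lemma 4 can be reversed at the price of a slightly larger mean, even if coins are counted with multiplicities. The proof is a symmetrization.

**Lemma 9.** *Let $\xi_1,\dots,\xi_r$ be independent Bernoulli variables with mean $p<1$, and let $\mu_1,\dots,\mu_r$ be positive integers with sum $d$. Then*
$$\mathbb E\Big[s\Big(\sum_i\mu_i\xi_i\Big)\Big]\le F\Big(\frac{dp}{1-p}\Big).$$

*Proof.* Put $q:=p/(1-p)$. Take variables $Z_{i,j}\sim\mathrm{Poi}(q)$ for $i\in[r]$ and $j\in[\mu_i]$, and uniform indices $J_i\in[\mu_i]$, all independent. The variables $Z_{i,J_i}$ are independent, and each is at least $1$ with probability $1-e^{-q}\ge1-\frac1{1+q}=p$. We may therefore couple them with the coins so that $\xi_i\le Z_{i,J_i}$ for all $i$. Hence
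$$\mathbb E\Big[s\Big(\sum_i\mu_i\xi_i\Big)\Big]\le\mathbb E\Big[s\Big(\sum_i\mu_iZ_{i,J_i}\Big)\Big]\le\mathbb E\Big[s\Big(\sum_{i,j}Z_{i,j}\Big)\Big]=F(dq).$$
The first inequality is the monotonicity of $s$. The second is Jensen's inequality in the indices $J_i$, since the average of $\mu_iZ_{i,J_i}$ over $J_i$ is $\sum_jZ_{i,j}$. ∎

### 4.2 The Reduction and Proof of Theorem 8

Fix a constant $K\ge1$ such that
$$s\Big(\frac dt\Big)\le F\Big(\frac d{t-1}\Big)+\frac d{t^2}+\frac K{d^2}\qquad\text{for all integers }d\ge1. \tag{1}$$
Such a $K$ exists. Indeed, $s(d/t)=w_\infty d/t+o(d)$, while $F(d/(t-1))\ge w_\infty d/t$ by Observation 2. So (1) holds without its last term for all but finitely many $d$. Set $\delta:=1/(Kt)$.

The election is Feige's [1998] hypercube construction.

- The candidates are the pairs $(a,\sigma)\in A\times[L]$, and $k=|A|$.
- The voters are the pairs $(b,u)$, where $b\in B$ and $u$ is a function from $[R]$ to $N(b)$.
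- Voter $(b,u)$ approves $(a,\sigma)$ if and only if $a\in N(b)$ and $u(\pi_{a,b}(\sigma))=a$.

The size and the running time are as claimed.

**Completeness.** Let $\phi$ satisfy every $b$, and elect the candidates $(a,\phi(a))$, $a\in A$. Given a voter $(b,u)$, let $\kappa$ be the common value of $\pi_{a,b}(\phi(a))$ over $a\in N(b)$. The voter approves exactly one winner, the one with $a=u(\kappa)$. The score is thus $n$.

**Soundness.** Fix a committee $W$ of size $k$. Define a random labelling $\phi$ by choosing, independently for each $a$, a uniform element of $\{\sigma:(a,\sigma)\in W\}$, or the label $1$ if this set is empty. For $b\in B$, let

- $d_b$ be the number of winners $(a,\sigma)$ with $a\in N(b)$;
- $\rho_b$ be the probability that $\phi$ weakly satisfies $b$;
- $X_b$ be the number of winners approved by $(b,u)$, for a uniformly random $u$.

The values $u(1),\dots,u(R)$ are independent and uniform on $N(b)$. In particular, $\mathbb E[X_b]=d_b/t$. We claim that every $b$ satisfies
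$$\mathbb E[s(X_b)]\ \le\ F\Big(\frac{d_b}{t-1}\Big)+\frac{d_b}{t^2}+K\rho_b. \tag{2}$$

Suppose first that there are winners $(a,\sigma)$ and $(a',\sigma')$ with distinct $a,a'\in N(b)$ and $\pi_{a,b}(\sigma)=\pi_{a',b}(\sigma')$. The labelling picks both $\sigma$ and $\sigma'$ with probability at least $1/d_b^2$, so $\rho_b\ge1/d_b^2$. Jensen's inequality gives $\mathbb E[s(X_b)]\le s(d_b/t)$, and (2) follows from (1).

Otherwise, group the winners $(a,\sigma)$ with $a\in N(b)$ by the value $\kappa=\pi_{a,b}(\sigma)$. All members of a non-empty group $\kappa$ have the same vertex $a_\kappa$. If $\mu_\kappa$ is the size of the group, then
$$X_b=\sum_\kappa\mu_\kappa\,\mathbf 1[u(\kappa)=a_\kappa],\qquad\sum_\kappa\mu_\kappa=d_b.$$
The indicators are independent with mean $1/t$, so Lemma 9 gives $\mathbb E[s(X_b)]\le F(d_b/(t-1))$. This proves (2).

Now average (2) over $b\in B$. Every $a\in A$ has $t|B|/|A|$ neighbours and there are $|A|$ winners, so the average of $d_b$ is $t$. In the NO case the average of $\rho_b$ is less than $\delta$. By Observation 2,
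$$\frac{\mathrm{scr}(W)}n\ \le\ F\Big(\frac t{t-1}\Big)+\frac1t+K\delta\ \le\ \alpha_{\mathbf w}+\frac1{t-1}+\frac2t\ \le\ \alpha_{\mathbf w}+\frac3{t-1}.$$
This proves Theorem 8, and with it Theorem 1. ∎

## 5 Conclusion

The two bounds in Theorem 1 come from comparing a coin with the event that a Poisson variable is positive. For the algorithm, the success of the coin contains this event (Lemma 4). For the lower bound, it is contained in this event (Lemma 9).

**Other Thiele rules.** The same argument covers all non-constant non-increasing weights. Fix integers $1\le\ell<t$. Let $u$ map $[R]$ to the $\ell$-element subsets of $N(b)$, and let $(b,u)$ approve $(a,\sigma)$ when $a\in N(b)$ and $a\in u(\pi_{a,b}(\sigma))$.

In the YES case every voter obtains utility $s(\ell)$. In the NO case the coins have mean $\ell/t$, so in (1) and (2) the arguments $d/t$ and $d/(t-1)$ become $\ell d/t$ and $\ell d/(t-\ell)$. The average utility is then at most $F(\ell t/(t-\ell))+2/t$, which tends to $F(\ell)$ as $t$ grows.

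Hence parts (b) and (c) of Theorem 1 hold with $\inf_{\ell\ge1}F(\ell)/s(\ell)$ in place of $\alpha_{\mathbf w}$, the infimum being over integers. The algorithm attains this ratio, by Lemmas 3 and 4 and the interpolation that ends the proof of Lemma 5. For Thiele rules this recovers the tight ratio of Barman et al. [2021], without their assumption that $s(j)=o(j)$.

## References

[Ageev and Sviridenko, 2004] Alexander A. Ageev and Maxim Sviridenko. Pipage Rounding: A New Method of Constructing Algorithms with Proven Performance Guarantee. *J. Comb. Optim.*, 8(3):307–328, 2004.

[Barman *et al.*, 2020] Siddharth Barman, Omar Fawzi, Suprovat Ghoshal, and Emirhan Gürpınar. Tight Approximation Bounds for Maximum Multi-Coverage. In *IPCO*, pages 66–77, 2020.

[Barman *et al.*, 2021] Siddharth Barman, Omar Fawzi, and Paul Fermé. Tight Approximation Guarantees for Concave Coverage Problems. In *STACS*, 2021. arXiv:2010.00970.

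[Călinescu *et al.*, 2011] Gruia Călinescu, Chandra Chekuri, Martin Pál, and Jan Vondrák. Maximizing a Monotone Submodular Function Subject to a Matroid Constraint. *SIAM J. Comput.*, 40(6):1740–1766, 2011.

[Dudycz *et al.*, 2020] Szymon Dudycz, Pasin Manurangsi, Jan Marcinkowski, and Krzysztof Sornat. Tight Approximation for Proportional Approval Voting. In *IJCAI*, pages 276–282, 2020.

[Fahrbach *et al.*, 2026] Matthew Fahrbach, Mehraneh Liaee, and Morteza Zadimoghaddam. Accelerated Relax-and-Round for Concave Coverage Problems. arXiv:2605.06900, 2026.

[Feige, 1998] Uriel Feige. A Threshold of ln n for Approximating Set Cover. *J. ACM*, 45(4):634–652, 1998.

[Makarychev and Sviridenko, 2014] Konstantin Makarychev and Maxim Sviridenko. Optimization Problems with Diseconomies of Scale via Decoupling. arXiv:1404.3248, 2014.

[Manurangsi, 2020] Pasin Manurangsi. Tight Running Time Lower Bounds for Strong Inapproximability of Maximum k-Coverage, Unique Set Cover and Related Problems (via t-Wise Agreement Testing Theorem). In *SODA*, pages 62–81, 2020. arXiv:1910.11850.

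[Nemhauser *et al.*, 1978] George L. Nemhauser, Laurence A. Wolsey, and Marshall L. Fisher. An Analysis of Approximations for Maximizing Submodular Set Functions - I. *Math. Program.*, 14(1):265–294, 1978.

[Peters *et al.*, 2026] Dominik Peters, Rohit Vaish, and Jatin Yadav. Finding Representative and Approximately Efficient Committees. arXiv:2609.07554, 2026.

[Thiele, 1895] Thorvald Thiele. Om Flerfoldsvalg. In *Oversigt over det Kongelige Danske Videnskabernes Selskabs Forhandlinger*, pages 415–441, 1895.

[Vavasis and Ye, 1996] Stephen A. Vavasis and Yinyu Ye. A Primal-Dual Interior Point Method Whose Running Time Depends Only on the Constraint Matrix. *Math. Program.*, 74:79–120, 1996.
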